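\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\qed}{\hfill\IEEEQED}

\begin{document}

\title{Information Spectrum under Homomorphisms:\\ Second-Order Thresholds and the Role of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Han proved that the information spectrum of a finite-alphabet stationary process is monotone under homomorphisms. This monotonicity is studied here at finer scales, in terms of the error $\varepsilon(\ell)$ of the best sliding-block approximation of radius $\ell$. The homomorphism need not be finitary. For every $0<\beta<1$, the spectrum at scale $n^\beta$ is shown to be monotone if $\varepsilon(\ell)=o(\ell^{\beta-1}/\log\ell)$, and an isomorphism is constructed which shows that $o$ cannot be replaced by $O$. For finite-alphabet i.i.d.\ fields of equal entropy on $\Z^d$, the answer depends on the dimension. When $d=2$, the varentropy is preserved if $\sum_\ell\varepsilon(\ell)\log(1/\varepsilon(\ell))<\infty$. When $d\ge3$, for every $0<a<1$ there are two such fields with different varentropies and a homomorphism between them with $\varepsilon(\ell)=O(e^{-\ell^a})$. For $d=3$ the exponent $1$ is critical, since a superexponentially small error forces the two marginals to agree up to a permutation.
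\end{abstract}

\section{Introduction}

An isomorphism between stationary processes preserves the entropy, and by Ornstein's theorem \cite{Ornstein} there is no other invariant among i.i.d.\ processes. For non-ergodic processes, the entropy is refined by the information spectrum \cite{Han}, which is the limit law of the self-information of $n$ symbols divided by $n$. Watanabe and Han \cite{WH} proved that this law is monotone under every homomorphism. They thereby obtained a new proof of \v{S}ujan's theorem \cite{Sujan} that the entropy spectrum is an invariant.

Coding theory also uses the spectrum at finer scales $n^\beta$ with $\beta<1$ \cite{Hayashi}. For an i.i.d.\ process and $\beta=1/2$, it is a Gaussian law whose variance is called the varentropy, or informational variance. Meshalkin's isomorphism \cite{Meshalkin} changes the varentropy. Hence the theorem of \cite{WH} can hold at finer scales only for homomorphisms that are sufficiently local, and the question is how local they must be.

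Most earlier answers concern finitary codes, for which each output symbol is determined with certainty by the input within a random radius $N$. Parry \cite{Parry} and Schmidt \cite{Schmidt} treated isomorphisms with $\E N<\infty$ in both directions. Harvey and Peres \cite{HP} proved that a homomorphism between i.i.d.\ processes, or ergodic Markov chains, of equal entropy preserves the varentropy if $\E N^{1/2}<\infty$. Gabor \cite{Gabor} proved the same for i.i.d.\ fields on $\Z^d$ when $\E N^{d/2}<\infty$. He also showed that an exponential tail of $N$ forces the marginals to agree up to a permutation. For non-finitary codes on $\Z$, locality conditions in terms of bounded conditional entropy go back to Bowen \cite{Bowen} and to the work on the information cocycle described in \cite{PT}.

The aim of this paper is to treat arbitrary measurable homomorphisms, as \cite{WH} does. We measure locality by the error $\varepsilon(\ell)$ of the best sliding-block approximation of radius $\ell$. The argument of \cite{WH} uses only that this error tends to zero.

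On $\Z$, we find the exact order of $\varepsilon(\ell)$ that guarantees monotonicity at scale $n^\beta$ for all finite-alphabet stationary processes. The condition $\varepsilon(\ell)=o(\ell^{\beta-1}/\log\ell)$ is sufficient, and $\varepsilon(\ell)=O(\ell^{\beta-1}/\log\ell)$ is not. The sufficiency has a short proof. The main point is that the logarithm, which has no counterpart in the finitary theory, is really needed.

On $\Z^d$, we consider finite-alphabet i.i.d.\ fields of equal entropy. Gabor's theorem suggests a threshold near $\ell^{-d/2}$, and for $d=2$ we do extend his theorem to non-finitary codes. For $d\ge3$, however, no polynomial rate is sufficient. For each $0<a<1$ we construct a homomorphism that changes the varentropy and has $\varepsilon(\ell)=O(e^{-\ell^a})$. A converse shows that $a>1$ is impossible when $d=3$.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:main} states the results. Sections \ref{sec:p1} to \ref{sec:p4} contain the proofs. Section \ref{sec:disc} describes what remains open.

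\section{Preliminaries}\label{sec:pre}

All alphabets are finite, symbols of probability zero are discarded, and $\log$ has base $2$. Distances and diameters in $\Z^d$ refer to the maximum norm. We write $B(K,\ell)$ for the set of sites within distance $\ell$ of a site or set $K$, and we put $B_\ell=B(0,\ell)$ and $\Lambda_n=\{1,\dots,n\}^d$. For $v\in\Lambda_n$, let $\rho(v)$ be the largest $\ell$ with $B(v,\ell)\subset\Lambda_n$. For a real field $\xi$, we write $\xi(U)=\sum_{v\in U}\xi_v$.

Let $\bX=\{X_v\}_{v\in\Z^d}$ and $\bY=\{Y_v\}_{v\in\Z^d}$ be stationary, with alphabets $\mathcal X$ and $\mathcal Y$. A \emph{homomorphism} $\phi$ is a measurable map that commutes almost surely with the shifts $S^v$ and sends the law of $\bX$ to that of $\bY$. It is an \emph{isomorphism} if it has an almost sure inverse that is a homomorphism. We always couple the two fields by $\bY=\phi(\bX)$.

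\begin{definition}
For a homomorphism $\phi$ and an integer $\ell\ge0$, let
\[
\varepsilon_\phi(\ell):=\min_f\Pr\big(Y_0\ne f(X_{B_\ell})\big),\qquad
\delta_\phi(\ell):=H(Y_0|X_{B_\ell}).
\]
\end{definition}

Both quantities decrease to zero by martingale convergence. Let $\psi(t)=t\log(e|\mathcal Y|/t)$ for $t\le1$ and $\psi(t)=\psi(1)$ for $t>1$. This function is continuous and nondecreasing, and Fano's inequality gives
\begin{align}\label{eq:fano}
\delta_\phi(\ell)\le\psi(\varepsilon_\phi(\ell)).
\end{align}
If $\phi$ is finitary with coding radius $N$, then
\begin{align}\label{eq:finitary}
\varepsilon_\phi(\ell)\le\Pr(N>\ell),\qquad \delta_\phi(\ell)\le\Pr(N>\ell)\log|\mathcal Y|.
\end{align}

The self-information is $\imath(X_\Lambda)=-\log P_{X_\Lambda}(X_\Lambda)$, and $\imath(Y_\Lambda|X_\Lambda)$ is defined in the same way from the conditional law.

\begin{definition}
For $0<\beta\le1$ and $R,\tau\in\mathbb R$, the information spectrum of order $\beta$ is
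\[
F^\beta_{\bX}(\tau|R):=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}
\Pr\Big(\imath(X_{\Lambda_n})\le|\Lambda_n|R+|\Lambda_n|^\beta(\tau+\gamma)\Big).
\]
\end{definition}

The spectrum of \cite{WH} is the case $d=1$, $\beta=1$, $R=0$. If $\bX$ is i.i.d.\ with entropy $H$, then $F^{1/2}_{\bX}(\cdot|H)$ is the distribution function of the centered normal law whose variance is the varentropy $V(\bX):=\operatorname{Var}\imath(X_0)$.

\section{Monotonicity at Finer Scales}\label{sec:main}

We begin with processes on $\Z$. No ergodicity is assumed.

\begin{theorem}[Monotonicity at scale $n^\beta$]\label{thm:mono}
Let $\phi$ be a homomorphism from $\bX$ to $\bY$, both stationary on $\Z$. For all $n\ge1$, $s\in\mathbb R$ and $u>0$,
\begin{align}\label{eq:finite}
\Pr\big(\imath(X_{\Lambda_n})\le s\big)\le\Pr\big(\imath(Y_{\Lambda_n})\le s+u\big)+\frac2u\sum_{\ell<n}\delta_\phi(\ell).
\end{align}
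Consequently, if $0<\beta\le1$ and $\delta_\phi(\ell)=o(\ell^{\beta-1})$, then
\begin{align}\label{eq:mono}
F^\beta_{\bX}(\tau|R)\le F^\beta_{\bY}(\tau|R)\quad\text{for all }R,\tau\in\mathbb R.
\end{align}
For $\beta<1$, the hypothesis holds whenever $\varepsilon_\phi(\ell)=o(\ell^{\beta-1}/\log\ell)$.
\end{theorem}

For $\beta=1$ the hypothesis always holds, and we recover \cite[Theorem 2]{WH}. Two centered normal distribution functions are ordered only if they are equal, so $\beta=1/2$ gives the following.

\begin{corollary}[Invariance of varentropy]\label{cor:var}
Let $\phi$ be a homomorphism between i.i.d.\ processes $\bX,\bY$ on $\Z$ of equal entropy. If $\delta_\phi(\ell)=o(\ell^{-1/2})$, in particular if $\varepsilon_\phi(\ell)=o(1/(\sqrt\ell\log\ell))$, then $V(\bX)=V(\bY)$.
\end{corollary}

By \eqref{eq:finitary}, this includes the invariance under $\E N^{1/2}<\infty$ proved for i.i.d.\ processes in \cite{HP}. The next theorem shows that the rate in Theorem \ref{thm:mono} is optimal at every scale, even for isomorphisms that are local in both directions.

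\begin{theorem}[Optimality of the rate]\label{thm:sharp}
For every $0<\beta<1$, there are stationary processes $\bX,\bY$ on $\Z$ and an isomorphism $\phi$ from $\bX$ to $\bY$ such that
\[
\varepsilon_\phi(\ell)+\varepsilon_{\phi^{-1}}(\ell)=O\big(\ell^{\beta-1}/\log\ell\big)
\]
and \eqref{eq:mono} fails. For $\beta=1/2$, both processes can be taken i.i.d., with $V(\bX)=1$ and $V(\bY)=0$.
\end{theorem}

In contrast, no finitary code between these two i.i.d.\ processes has $\Pr(N>\ell)=o(\ell^{-1/2})$ \cite[Theorem 1]{HP}.

We turn to random fields. The loss in \eqref{eq:finite} comes from the boundary of $\Lambda_n$. For $d\ge2$ the boundary has order $n^{d-1}$, which is not negligible compared with the fluctuations $n^{d/2}$, so further arguments are needed.

\begin{theorem}[Invariance on $\Z^d$]\label{thm:rigid}
Let $\phi$ be a homomorphism between i.i.d.\ fields $\bX,\bY$ on $\Z^d$ of equal entropy.
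\begin{enumerate}
\item[(i)] If $d=2$ and $\sum_\ell\delta_\phi(\ell)<\infty$, then $V(\bX)=V(\bY)$.
\item[(ii)] If $d\ge3$ and $\varepsilon_\phi(\ell)=O(e^{-A\ell^{d-2}})$ for every $A>0$, then the laws of $X_0$ and $Y_0$ agree up to a relabeling of the symbols.
\end{enumerate}
\end{theorem}

By \eqref{eq:fano}, part (i) applies when $\sum_\ell\varepsilon_\phi(\ell)\log(1/\varepsilon_\phi(\ell))<\infty$. By \eqref{eq:finitary}, it contains the case $d=2$ of \cite[Theorem 1.1]{Gabor}. The hypothesis of part (ii) is far stronger, and our last theorem shows that a hypothesis of this kind is unavoidable.

\begin{theorem}[Failure in dimension at least three]\label{thm:fail}
For every $d\ge3$ and $0<a<1$, there are i.i.d.\ fields $\bX,\bY$ on $\Z^d$ of equal entropy, with $V(\bX)=1$ and $V(\bY)=0$, and a homomorphism $\phi$ from $\bX$ to $\bY$ with
\[
\varepsilon_\phi(\ell)=O(e^{-\ell^a}).
\]
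\end{theorem}

Every finitary code between these fields has $\E N^{d/2}=\infty$ by \cite[Theorem 1.1]{Gabor}. So predicting an output symbol can be much easier than determining it with certainty.

\section{Proof of Theorem \ref{thm:mono}}\label{sec:p1}

In any dimension, $P_{X_\Lambda Y_\Lambda}\le P_{Y_\Lambda}$ gives
\begin{align}\label{eq:basic}
\imath(Y_\Lambda)\le\imath(X_\Lambda)+\imath(Y_\Lambda|X_\Lambda).
\end{align}
This plays the role of the comparison of cylinders in \cite[Lemma 4]{HP}. The last term is nonnegative. For $d=1$ and $\Lambda=\Lambda_n$, its mean is
\[
H(Y_{\Lambda_n}|X_{\Lambda_n})\le\sum_{v\in\Lambda_n}\delta_\phi(\rho(v))\le2\sum_{\ell<n}\delta_\phi(\ell).
\]
Markov's inequality now gives \eqref{eq:finite}. If $\delta_\phi(\ell)=o(\ell^{\beta-1})$, the sum is $o(n^\beta)$. Take $s=nR+n^\beta(\tau+\gamma)$ and $u=\gamma n^\beta$, and let $n\to\infty$ and then $\gamma\downarrow0$ to obtain \eqref{eq:mono}. The last assertion follows from \eqref{eq:fano}, because $\psi(c\ell^{\beta-1}/\log\ell)\sim c(1-\beta)\ell^{\beta-1}$ for every $c>0$. \qed

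\section{Proof of Theorem \ref{thm:sharp}}\label{sec:p2}

As in Meshalkin's code \cite{Meshalkin}, we move bits from sites with a surplus to sites with a deficit. We organize the moves by nested markers, as in \cite{KS}. The logarithm is gained by storing the bits in transit in syndromes of Hamming codes, so that $r$ bits are written by changing a bounded number of symbols. This device is known in steganography as matrix embedding \cite{Crandall}. Constants $c,C$ in this section may depend on $\beta$.

\subsection{The processes}

We first choose a stationary $\pm1$-valued process $\xi$ such that
\begin{align}\label{eq:moment}
\|\xi(\Lambda_n)\|_p\le C_p\,n^\beta\quad\text{for all }n\text{ and }p<\infty.
\end{align}
For $\beta=1/2$, let $\xi$ consist of independent fair signs.

For other $\beta$, define words by $w_0=(+1)$ and $w_{k+1}=w_kw_k(\pm w_k)$, with the plus sign exactly when $\lfloor\beta(k+1)\rfloor>\lfloor\beta k\rfloor$. Then $w_k$ has length $3^k$ and sum $3^{\lfloor\beta k\rfloor}$. Multiply $w_k$ by a fair sign, view it from a uniformly random position, and let $\xi$ be a subsequential weak limit as $k\to\infty$. This process is stationary and symmetric, and it has three further properties.
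\begin{itemize}
\item An interval $I$ splits into aligned blocks $\pm w_k$, with at most four of each length. Hence $|\xi(I)|\le C|I|^\beta$, which gives \eqref{eq:moment}.
\item If $n\le3^k<3n$, every word of length $n$ lies in some $(\pm w_k)(\pm w_k)$. So there are at most $12n$ such words, and $\imath(\xi_{\Lambda_n})/n^\beta\to0$ in probability.
\item For $n=3^k$, the interval $\Lambda_n$ is a shift by at most $\theta n$ of an aligned block with probability at least $\theta$. In that case $|\xi(\Lambda_n)|\ge n^\beta/3-2C(\theta n)^\beta$. For a small fixed $\theta$, it follows that $\Pr(\xi(\Lambda_n)\le-n^\beta/4)\ge\theta/2$.
\end{itemize}

The laws of the two processes are given by
\[
X_i=\begin{cases}(\xi_i,W_i,Z_i,G_i,U_i)&\xi_i=+1,\\(\xi_i,W_i,Z_i)&\xi_i=-1,\end{cases}
\qquad
Y_i=\begin{cases}(\xi_i,W_i,Z'_i,G_i)&\xi_i=+1,\\(\xi_i,W_i,Z'_i,U'_i)&\xi_i=-1,\end{cases}
\]
where, within each process, all entries other than $\xi$ are independent fair bits that are independent of $\xi$. Then
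\[
\imath(X_{\Lambda_n})=\imath(\xi_{\Lambda_n})+3n+\xi(\Lambda_n),\qquad
\imath(Y_{\Lambda_n})=\imath(\xi_{\Lambda_n})+3n.
\]
Take $R=4$ if $\beta=1/2$ and $R=3$ otherwise. Then $F^\beta_{\bX}(-1/8|R)>0=F^\beta_{\bY}(-1/8|R)$, so \eqref{eq:mono} fails. For $\beta=1/2$, the processes are i.i.d.\ with the stated varentropies.

\subsection{The isomorphism}

The map keeps $\xi,W,G$ and transforms $(Z,U)$ into $(Z',U')$.

For $j\ge2$, call $i$ a $j$-cut if $W_i=1$ and $W_{i+1}=\dots=W_{i+j}=0$. A $j$-interval runs from a $j$-cut to the site before the next $j$-cut. Each $(j+1)$-interval is a union of $j$-intervals. The $j$-interval $I_j$ containing $0$ satisfies
\begin{align}\label{eq:length}
\Pr(|I_j|\le s)\le s^24^{-j},\qquad \Pr(|I_j|>s)\le Ce^{-cs2^{-j}}.
\end{align}
The first bound holds because two given sites are both $j$-cuts with probability at most $4^{-j-1}$. For the second, note that $j+1$ consecutive sites contain a $j$-cut with probability $(j+1)2^{-j-1}$, and that translates of this event by multiples of $2j+2$ are independent.

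Put $\eta=\beta(1-\beta)/8$ and $r_j=\lceil\eta j\rceil$. For a $j$-interval $I$, let $n(I)=\lceil|\xi(I)|/r_j\rceil$, and call $I$ \emph{good} if $n(I)2^{r_j}\le|I|/j^2$. For large $j$, the interval $I$ is good whenever $|I|>2^{\beta j/2}$ and $|\xi(I)|\le|I|^{(1+\beta)/2}$, because then $|I|^{(1-\beta)/2}>2^{2\eta j}$. By \eqref{eq:length}, and by \eqref{eq:moment} with a large $p$ applied conditionally on $W$,
\begin{align}\label{eq:good}
\Pr(I_j\text{ is not good})\le C2^{(\beta-2)j}.
\end{align}

Recall that the Hamming code identifies a binary word of length $2^r-1$ with a pair consisting of a codeword and an $r$-bit syndrome. The word differs from its codeword in at most one place.

We now connect \emph{input} bits to \emph{output} bits by wires, each of which copies its input to its output. A bit without a wire is \emph{open}. Initially, the inputs are the $U_i$, the outputs are the $U'_i$, and all are open. For $j=2,3,\dots$, do the following in each $j$-interval $I$, making all choices by a fixed translation-invariant rule.
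\begin{enumerate}
\item Wire open inputs in $I$ to open outputs in $I$ until at most one kind remains. Exactly $|\xi(I)|$ bits stay open.
\item If $I$ is good, form $n(I)$ disjoint \emph{$j$-blocks}, each consisting of $2^{r_j}-1$ sites of $I$ that belong to no earlier block. On each block, let $Z'$ have the same codeword as $Z$. The syndrome bits of $Z$ become new inputs and those of $Z'$ become new outputs. They form $n(I)r_j\ge|\xi(I)|$ input--output couples. Assign one couple to each bit left open in step 1. Wire that bit to the member of the opposite kind, and leave the other member open. In each remaining couple, wire the two members together.
\end{enumerate}
Both steps preserve the number of open inputs minus the number of open outputs, which justifies the count in step 1. There is room for the blocks because $\sum_{j\ge2}j^{-2}<1$. At sites that never enter a block, put $Z'_i=Z_i$.

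Once a good $j$-interval has been processed, all its open bits belong to its $j$-blocks. By \eqref{eq:good} and the Borel--Cantelli lemma, every bit is therefore wired eventually. The blocks and wires depend only on $(\xi,W)$. Given $(\xi,W)$, the inputs, the codewords and the unused bits of $Z$ are independent uniform coordinates for $(Z,U)$. The map copies them bijectively to the corresponding coordinates for $(Z',U')$. Thus we have an isomorphism $\phi$. Its inverse has the same description with inputs and outputs exchanged, so it suffices to bound $\varepsilon_\phi$.

\subsection{The approximation error}

Call a site \emph{$j$-exceptional} if its $j$-interval is not good, or if it is a place in a $j$-block where $Z$ or $Z'$ differs from the codeword. Let $e_j$ be the fraction of such sites in $I_j$. If $I_j$ is good, then
\[
e_j\le\frac{2n(I_j)}{|I_j|}\le\frac{2|\xi(I_j)|}{r_j|I_j|}+\frac2{|I_j|}.
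\]
By \eqref{eq:length}, we have $\E|I_j|^{-\gamma}\le C_\gamma2^{-\gamma j}$ for $0<\gamma<2$. Together with \eqref{eq:moment} and \eqref{eq:good}, this gives
\begin{align}\label{eq:ej}
\E e_j^2\le Cj^{-2}\E|I_j|^{2\beta-2}+C\E|I_j|^{\beta-2}+C2^{(\beta-2)j}\le Cj^{-2}2^{(2\beta-2)j}.
\end{align}

Fix $\ell\ge4$. Let $J$ be the largest $j\in[2,\log\ell]$ with $|I_j|\le\ell/2$, and put $J=1$ if there is none. Both $J$ and, for $J\ge2$, the interval $I_J$ are determined by $X_{B_\ell}$. We predict $Y_0$ by running the construction in $I_J$ up to level $J$. For $Z'$, we guess the codeword on the $J$-blocks and the value of $Z$ at sites not yet used. This prediction is correct unless $J=1$ or the origin is $j$-exceptional for some $j\ge J$.

The event $J\le j$ means that $j+1>\log\ell$ or $|I_{j+1}|>\ell/2$. By \eqref{eq:length}, its probability is at most $Ce^{-c\ell2^{-j}}$. This event is unchanged when the origin is moved within $I_j$, so stationarity gives
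\[
\Pr(0\text{ is $j$-exceptional},\,J\le j)=\E\big[e_j\mathbf 1[J\le j]\big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ej},
\[
\varepsilon_\phi(\ell)\le Ce^{-c\ell}+C\sum_{j\ge2}\frac{2^{(\beta-1)j}}{j}e^{-c\ell2^{-j}}=O\big(\ell^{\beta-1}/\log\ell\big).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:p3}

Let $H$ be the common entropy.

\subsection{Dimension two}

Let $c_\ell=\imath(Y_0|X_{B_\ell})\ge0$, so that $K:=\sum_\ell\E c_\ell<\infty$. Put $\Gamma_n=\sum_{v\in\Lambda_n}c_{\rho(v)}\circ S^v$. Given $X_{\Lambda_n}$, the quantity $2^{-\Gamma_n}$ is a product probability mass function evaluated at $Y_{\Lambda_n}$. Hence $\E\,2^{\imath(Y_{\Lambda_n}|X_{\Lambda_n})-\Gamma_n}\le1$, and
\[
\Pr\big(\imath(Y_{\Lambda_n}|X_{\Lambda_n})>\Gamma_n+n\big)\le2^{-n}.
\]
For a side of $\Lambda_n$ with inward normal $\nu$, let $g_\nu=\sum_\ell c_\ell\circ S^{\ell\nu}$, which has mean $K$. Then $\Gamma_n$ is at most the sum of $g_\nu\circ S^w$ over the four sides and their sites $w$. The shift along each side is ergodic, so the mean ergodic theorem gives $\Pr(\Gamma_n\le(4K+1)n)\to1$. By \eqref{eq:basic},
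\[
\Pr\big(\imath(Y_{\Lambda_n})\le\imath(X_{\Lambda_n})+(4K+2)n\big)\to1.
\]
Subtract $n^2H$, divide by $n$, and compare quantiles using the central limit theorem. We obtain $z\sqrt{V(\bY)}\le z\sqrt{V(\bX)}+4K+2$ for every real $z$. Letting $z\to\pm\infty$ proves (i).

\subsection{Dimension at least three}

Put $I=\imath(X_0)-H$, $J=\imath(Y_0)-H$ and $D=J-I$. For $f\in\{I,J,D\}$, write $f=\sum_{s\ge0}f^s$, where
\[
f^s=\E[f|X_{B_s}]-\E[f|X_{B_{s-1}}],\qquad B_{-1}=\emptyset.
\]
Each $f^s$ has mean zero. Since $\|f-\E[f|X_{B_s}]\|_k\le C\varepsilon_\phi(s)^{1/k}$, we have
\begin{align}\label{eq:decay}
\|f^s\|_k=O(e^{-As^{d-2}})\quad\text{for all }A>0\text{ and }1\le k<\infty.
\end{align}

\begin{lemma}\label{lem:response}
If $g$ depends on finitely many coordinates of $\bX$, then $\chi(g):=\sum_{v\in\Z^d}\E[g\cdot D\circ S^v]=0$.
\end{lemma}

\begin{IEEEproof}
The series converges absolutely by \eqref{eq:decay}. We may assume that $g$ is a function of $X_{\Lambda_b}$ with $\E g=0$ and $|g|\le1$. Fix $T\in\mathbb R$, let $n>|T|$ be a multiple of $b$, and put $t=T/n$. Tile $\Lambda_n$ by translates of $\Lambda_b$, and let $g_u$ be the corresponding translates of $g$. Let $\tilde P$ be the law with density $\prod_u(1+tg_u)$. We take the $\tilde P$-expectation of \eqref{eq:basic}, with all self-informations still computed from the original law.

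For a function of $X_{B(v,s)}$, the density may be replaced by the product $Z$ over the tiles that meet $B(v,s)$. There are at most $\min(n,2s+1)^d$ such tiles. Put $x_s=t^2\min(n,2s+1)^d$, so that
\begin{align}\label{eq:xs}
x_s\le T^2(2s+1)^{d-2},\qquad x_s\le T^2(2s+1)^dn^{-2}.
\end{align}
Products of the $g_u$ over different sets of tiles are orthogonal. Therefore
\begin{align}\label{eq:Z}
\|Z\|_2\le e^{x_s/2},\qquad \Big\|Z-1-t\sum g_u\Big\|_2\le x_se^{x_s/2},
\end{align}
where the sum is over the same tiles.

Apply the second bound in \eqref{eq:Z} to $D^s\circ S^v$ and sum over $s$. By \eqref{eq:decay} and \eqref{eq:xs}, uniformly in $v$,
\[
\tilde\E[D\circ S^v]=t\sum_u\E[g_u\cdot D\circ S^v]+O_T(n^{-2}).
\]
Summing over $v\in\Lambda_n$, we find
\begin{align}\label{eq:lhs}
n^{1-d}\,\tilde\E\big[\imath(Y_{\Lambda_n})-\imath(X_{\Lambda_n})\big]\to Tb^{-d}\chi(g).
\end{align}

The density is a function of $X_{\Lambda_n}$, so the conditional law of $Y_{\Lambda_n}$ given $X_{\Lambda_n}$ is unchanged. Thus $\tilde\E\,\imath(Y_{\Lambda_n}|X_{\Lambda_n})$ is the conditional entropy under $\tilde P$. Under the original law, the best predictors of $Y_v$ of radii $s$ and $s+1$ disagree with probability at most $2\varepsilon_\phi(s)$, and these predictors converge almost surely to $Y_v$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, the predictor of radius $\ell$ errs with $\tilde P$-probability at most
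\[
\eta_n(\ell):=\sum_{s\ge\ell}\sqrt{2\varepsilon_\phi(s)}\,e^{x_{s+1}/2}\le C_Te^{-\ell}.
\]
At most $2dn^{d-1}$ sites have $\rho(v)=\ell$, and $x_s\to0$ for each fixed $s$. Fano's inequality and dominated convergence now give
\[
\limsup_{n\to\infty}n^{1-d}\,\tilde\E\,\imath(Y_{\Lambda_n}|X_{\Lambda_n})\le2d\sum_\ell\psi\Big(\sum_{s\ge\ell}\sqrt{2\varepsilon_\phi(s)}\Big)<\infty.
\]
This bound does not depend on $T$. By \eqref{eq:basic} and \eqref{eq:lhs}, the quantity $T\chi(g)$ is bounded above over all real $T$. Hence $\chi(g)=0$.
\end{IEEEproof}

For $k\ge2$ and $f_1,\dots,f_k\in\{I,J,D\}$, consider the sum of joint cumulants
\[
\langle f_1,\dots,f_k\rangle:=\sum_{v_2,\dots,v_k}\operatorname{cum}(f_1,f_2\circ S^{v_2},\dots,f_k\circ S^{v_k}).
\]
Expand each $f_i$ as $\sum_{s_i}f_i^{s_i}$, and put $v_1=0$. By independence, a term vanishes unless the intersection graph of the balls $B(v_i,s_i)$ is connected. For given $s_1,\dots,s_k$, this leaves at most $C_k(1+\sum_is_i)^{d(k-1)}$ terms, each bounded by $C_k\prod_i\|f_i^{s_i}\|_k$. By \eqref{eq:decay}, the expanded sum converges absolutely. The bracket is therefore multilinear, and it is symmetric by stationarity.

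Suppose that $f_k=D$, and fix $s_i$ and $v_i$ for $i<k$. By the moment--cumulant formula, the cumulant equals $\E[g\cdot D\circ S^{v_k}]$ for a function $g$ of finitely many coordinates that does not depend on $v_k$. Its sum over $v_k$ vanishes by Lemma \ref{lem:response}. So the bracket vanishes whenever one entry is $D$, and consequently $\langle J,\dots,J\rangle=\langle I,\dots,I\rangle$.

Since both fields are i.i.d., these two numbers are the $k$th cumulants of $J$ and $I$. Hence the bounded variables $\imath(X_0)$ and $\imath(Y_0)$ have the same law. The number of symbols of probability $2^{-x}$ is $2^x\Pr(\imath(X_0)=x)$, and (ii) follows. \qed

\section{Proof of Theorem \ref{thm:fail}}\label{sec:p4}

It suffices to treat $d=3$, since for larger $d$ the map can be applied in each translate of $\Z^3\times\{0\}$.

The idea is to avoid deciding where each surplus bit should go. We output local random linear combinations of the input bits, and we need only ensure that they are linearly independent. This is the principle of random linear network coding \cite{Ho}. It can succeed because the surplus of a cube of side $s$ has order $s^{3/2}$, while its boundary can carry order $s^2$ bits. The same comparison underlies the Imry--Ma argument \cite{IM} and the matchings of coin flips in \cite{TimarM}. We remove the rare linear dependencies scale by scale, in the style of the multiscale arguments of G\'acs \cite{Gacs}.

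\subsection{The fields}

We put $M=256$. We shall choose, in this order, a large power of two $L\ge M$, a large $A$, and a large even integer $m$. Let $\ell_k=L^k$.

Edges and connectedness refer to the nearest-neighbor lattice. For a finite set $U$, let $\partial U$ be the set of edges with exactly one end in $U$. The \emph{rim} of $U$ is the set of their ends in $U$.

The symbol $X_v$ consists of a fair sign $\xi_v$ and the following fair bits:
\begin{itemize}
\item a string $W_v$ of $12m$ bits;
\item a vector $Z_e\in\F_2^m$ for each of the three edges $e$ leaving $v$ in a positive direction;
\item a string $G_v$ of $1+\xi_v$ bits.
\end{itemize}
Thus $\imath(X_0)=15m+2+\xi_0$. The output will be $Y_v=(\xi_v,W_v,Y'_v)$, where $Y'_v$ has $3m+1$ bits. If $\bY$ is i.i.d.\ and uniform, the entropies and varentropies are as claimed. We call $(\xi,W)$ the \emph{environment}.

For $k\ge1$, let $\cH_k$ be the set of sites $v$ for which there are a power of two $s\in[\ell_{k-1},\ell_k]$ and a cube $Q\subset B(v,2s)$ of side $s$ with $|\xi(Q)|>As^{(3+a)/2}$. Hoeffding's inequality gives
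\begin{align}\label{eq:heavy}
\Pr(0\in\cH_k)\le\sum_{s\ge\ell_{k-1}}2(5s)^3e^{-A^2s^a/2}.
\end{align}
The next lemma passes from cubes to general sets. Estimates of this type are due to Laczkovich \cite{Lacz}.

\begin{lemma}\label{lem:disc}
Let $m$ be large in terms of $a$ and $A$. If $\diam U<\ell_k$ and the rim of $U$ avoids $\cH_1\cup\dots\cup\cH_k$, then $|\xi(U)|\le m|\partial U|/4$.
\end{lemma}

\begin{IEEEproof}
Place $U$ in a cube $Q_0$ of side $\ell_k$, subdivide it dyadically, and put $u(Q)=|U\cap Q|/|Q|$. Then
\[
\xi(U)=u(Q_0)\xi(Q_0)+\sum_Q\sum_{Q'\text{ child of }Q}\big(u(Q')-u(Q)\big)\xi(Q').
\]
Since $|U|\le\ell_k|\partial U|$, the first term has modulus at most $A|\partial U|$.

Let $Q$ have side $2s$ and contain $b$ edges of $\partial U$. Comparing two face-adjacent children line by line, we see that their densities differ by at most $b/s^2$. Hence $|u(Q')-u(Q)|\le3b/s^2$. If $b>0$, then $Q$ contains a rim site, so $|\xi(Q')|\le As^{(3+a)/2}$. The cubes of side $2s$ thus contribute at most $24As^{(a-1)/2}|\partial U|$ in total. This is summable over the powers of two.
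\end{IEEEproof}

\subsection{Cells and defects}

We work with partitions of $\Z^3$ into finite connected \emph{cells}. Each cell $C$ carries an $\F_2$-subspace $\cV_C^+$ of $(\F_2^m)^{\partial C}$ and its orthogonal complement $\cV_C^-$. Their dimensions are
\begin{align}\label{eq:dim}
\dim\cV_C^\sigma=m|\partial C|/2-\sigma\xi(C),\qquad\sigma=\pm1,
\end{align}
whenever both numbers are nonnegative. Otherwise we take $\cV_C^+=\{0\}$.

The subspaces are drawn from Wozencraft's ensemble \cite{Massey}, using a \emph{seed} of $q=m|\partial C|$ fair bits. Identify the ambient space with the field $\F_{2^q}$, and read the seed as an element $\alpha$, with $0$ replaced by $1$. Let $M_\alpha$ be the matrix of multiplication by $\alpha$. Put $\cV_C^+=M_\alpha\cV_0$, where $\cV_0$ is a fixed subspace of the required dimension. For $z\ne0$, both $\alpha\mapsto M_\alpha^{-1}z$ and $\alpha\mapsto M_\alpha^{\mathsf T}z$ are bijections from the nonzero elements to the nonzero vectors. Hence, over the choice of the seed,
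\begin{align}\label{eq:woz}
\Pr(z\in\cV_C^\sigma)\le2^{\dim\cV_C^\sigma-q}=2^{-\dim\cV_C^{-\sigma}}\qquad(z\ne0).
\end{align}

\begin{definition}
Let $z$ be a nonzero, finitely supported assignment of vectors in $\F_2^m$ to the edges between distinct cells. Its \emph{carrier} is the union of the cells $C$ with $z|_{\partial C}\ne0$. We call $z$ a \emph{$\sigma$-defect} if its carrier is connected and $z|_{\partial C}\in\cV_C^\sigma$ for every cell $C$. Its \emph{hull} is the carrier together with the finite components of the complement of the carrier.
\end{definition}

A hull is a connected union of cells with connected complement. It has the same diameter as the carrier, and its rim lies in the carrier.

Suppose that finitely many vectors $z_C\in\cV_C^\sigma$, not all zero, have sum zero when they are extended by zero to all edges. Then the two cells at the ends of each edge give it the same value. Restricting to one component of the carrier shows the following:
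\begin{align}\label{eq:relation}
\text{a linear relation among the spaces }\cV_C^\sigma\text{ yields a $\sigma$-defect carried by the cells involved.}
\end{align}

\subsection{Merging the cells}

Let $\cP_0$ be the partition into singletons, which are the cells of \emph{level} $0$, and let $E_0=\emptyset$. Stage $k\ge1$ consists of three steps.
\begin{enumerate}
\item Let $\Delta_k$ be the union of the hulls of diameter less than $\ell_k$ of the defects of $\cP_{k-1}$, of either sign. Put $T_k=E_{k-1}\cup\cH_k\cup\Delta_k$.
\item Let $\Gamma_k$ be the union of the cells of $\cP_{k-1}$ that meet $B(T_k,\ell_k)$. Each component of $\Gamma_k$ of diameter at most $\ell_{k+1}/M$ becomes a single cell of level $k$ and receives a new seed. All other cells keep their subspaces. This gives $\cP_k$.
\item Let $E_k$ be the set of sites of $T_k$ that lie in the remaining components of $\Gamma_k$.
\end{enumerate}

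All cells of $\cP_k$ have diameter at most $\ell_{k+1}/M$. The \emph{anchor} of a cell $C$ of level $k\ge1$ is the lexicographically first site $v$ of $T_k\cap C$; note that $B(v,\ell_k)\subset C$. A singleton is its own anchor. The \emph{label} of a cell is the pair formed by its anchor and its level. No two cells have the same label.

If $v\in T_j$ but $v\notin E_k$ for some $k\ge j$, then $B(v,\ell_i)$ was absorbed into a new cell at some stage $i\in[j,k]$. This gives the following property.
\begin{quote}
(P) Let $v\in T_j$ and $k\ge j$. If $v$ is on the rim of a cell of $\cP_k$, or if the cell of $v$ is the same in $\cP_{j-1}$ and $\cP_k$, then $v\in E_k$.
\end{quote}

The seeds must come from the finite strings $W_v$, so we need to bound their lengths.

\begin{lemma}\label{lem:surface}
A cell $C$ of level $k$ satisfies $|\partial C|\le6\cdot2^{-k}|C|$.
\end{lemma}

\begin{IEEEproof}
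We use induction on $k$, the case $k=0$ being clear. Let $K=T_k\cap C$, so that $B(K,\ell_k)\subset C$. Each edge of $\partial C$ lies in $\partial C'$ for some cell $C'\subset C$ of $\cP_{k-1}$. This cell meets $B(K,\ell_k)$ and has a neighbor outside that set. If $C'$ has level $j$ and $w=2\ell_{j+1}/M$, it follows that
\[
C'\subset B(K,\ell_k+w)\setminus B(K,\ell_k-w).
\]
The set $B(K,\ell_k-w)$ is a union of boxes with all sides at least $\ell_k$. Thickening such a set by $2w$ along one axis preserves this property and multiplies the volume by at most $1+4w/\ell_k$. The displayed shell therefore has volume at most $((1+4w/\ell_k)^3-1)|C|\le28(w/\ell_k)|C|$. By the induction hypothesis,
\[
|\partial C|\le\sum_{j<k}6\cdot2^{-j}\,\frac{56}{M}L^{j+1-k}|C|\le\frac{224}{M}\cdot6\cdot2^{-k}|C|,
\]
which proves the lemma.
\end{IEEEproof}

Each new cell $C$ takes as its seed the lexicographically first $m|\partial C|$ unused bits of $W_C$. By Lemma \ref{lem:surface}, the cell $C$ and all earlier cells inside it need fewer than $12m|C|$ bits in total, so there are always enough.

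The positions read at a stage are determined by $\xi$ and the bits read earlier. Given these, the unread bits are independent and fair. So the law of the construction is unchanged if, instead, every possible label has its own infinite string of fair bits, independent of everything else, from which the seed is read. We use this description in Lemma \ref{lem:key}.

The construction is also local. Let the state of $v$ after stage $k$ consist of its cell, the subspace and the used bits of that cell, and its membership in $E_k$.
\begin{quote}
(L) The state of $v$ after stage $k$ is determined by the environment in $B(v,\ell_{k+1})$. Membership of $v$ in $T_k$ is determined by the environment in $B(v,2\ell_k)$.
\end{quote}
Indeed, the first assertion is clear for $k=0$. If it holds for $k-1$, then membership in $T_k$ is determined within radius $2\ell_k$, and membership in $\Gamma_k$ within radius $4\ell_k$. The new state is then determined within radius $\ell_{k+1}/M+1+4\ell_k\le\ell_{k+1}$.

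\subsection{New defects are rare}

Call $U$ a \emph{fresh hull} at stage $k$ if the following three conditions hold:
\begin{itemize}
\item $U$ is the hull of a defect of $\cP_{k-1}$, and $\diam U<\ell_k$;
\item $U$ avoids $E_{k-1}\cup\cH_k$;
\item no defect of $\cP_{k-1}$, of either sign, has a hull strictly contained in $U$.
\end{itemize}
Let $f_k$ be the probability that $0$ lies in a fresh hull at stage $k$. The following Peierls-type estimate is the core of the proof. It uses only the seeds of the cells on the rim of $U$.

\begin{lemma}\label{lem:key}
Let $m$ be as in Lemma \ref{lem:disc}. There is a constant $C_L$, depending only on $L$, such that
\[
f_k\le\sum_{n\ge\ell_{k-1}}C_L^n\,2^{-mn/4}.
\]
\end{lemma}

\begin{IEEEproof}
Fix a finite connected set $U\ni0$ with connected complement, a sign $\sigma$, and a set $\cB$ of labels. Put $n=|\partial U|$. Let $\mathcal F$ be the event that $U$ is a fresh hull of a $\sigma$-defect at stage $k$, and that $\cB$ is the set of labels of the cells of $\cP_{k-1}$ meeting the rim of $U$. Call those cells \emph{outer}, and call the other cells in $U$ \emph{inner}. We first show that
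\begin{align}\label{eq:one}
\Pr(\mathcal F)\le2^{-mn/4}.
\end{align}

\emph{Decoupling the outer seeds.} Consider a modified construction in which $\Delta_j$ ignores every defect whose carrier contains a cell with label in $\cB$. It never consults the subspaces of those cells. Its partitions are therefore measurable with respect to the $\sigma$-field $\mathcal G$ generated by $\xi$ and the seeds with labels outside $\cB$.

On $\mathcal F$, the two constructions agree through stage $k-1$. Otherwise, at the first stage $j\le k-1$ at which they differ, an outer cell would be a cell of $\cP_{j-1}$ contained in $T_j$. That cell survives in $\cP_{k-1}$, so it lies in $E_{k-1}$ by (P). This contradicts freshness.

It follows that $\mathcal F$ implies the following three statements about the modified partition $\cP_{k-1}$.
\begin{enumerate}
\item[(a)] The set $U$ is a union of cells, and those meeting its rim have label set $\cB$. Moreover, $|\xi(U)|\le mn/4$, and \eqref{eq:dim} holds for all cells in $U$.
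\item[(b)] No $(-\sigma)$-defect is carried by inner cells.
\item[(c)] Let $\mathcal E$ be the set of edges between distinct cells in $U$. Some $z$ supported on $\mathcal E$ satisfies $z|_{\partial C}\in\cV_C^\sigma$ for all cells in $U$, and $z|_{\partial C}\ne0$ for all outer cells.
\end{enumerate}
For (a), freshness and (P) show that the rims of all cells in $U$ avoid $\cH_1\cup\dots\cup\cH_k$, so Lemma \ref{lem:disc} applies to these cells and to $U$. For (b), the hull of such a defect would lie in $U$ and miss its rim. Statement (c) holds because the rim of a hull lies in the carrier.

\emph{Counting dimensions.} Statements (a) and (b) are $\mathcal G$-measurable. Condition on $\mathcal G$ and suppose that they hold. The constraint at a cell $C$ says that $z$ is orthogonal to $\cV_C^{-\sigma}$. By (b) and \eqref{eq:relation}, the constraints at the inner cells are linearly independent. Their solutions in $(\F_2^m)^{\mathcal E}$ thus form a space of dimension
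\[
m|\mathcal E|-\sum_{C\text{ inner}}\dim\cV_C^{-\sigma}.
\]
The outer seeds are still independent and fair. By \eqref{eq:woz}, a solution that is nonzero at every outer cell satisfies the outer constraints with probability at most $2^{-\sum_{C\text{ outer}}\dim\cV_C^{-\sigma}}$. Now use \eqref{eq:dim} and the identity $\sum_{C\subset U}|\partial C|=2|\mathcal E|+n$. By the union bound, the logarithm of the conditional probability of (c) is at most
\[
m|\mathcal E|-\sum_{C\subset U}\Big(\frac{m|\partial C|}2+\sigma\xi(C)\Big)=-\frac{mn}2-\sigma\xi(U)\le-\frac{mn}4.
\]
This proves \eqref{eq:one}.

\emph{Counting $U$ and $\cB$.} Let $O$ be the set of sites outside $U$ that are adjacent to $U$. The exterior vertex boundary of a finite connected subset of $\Z^d$ is connected when all sites at distance $1$ in the maximum norm are regarded as adjacent \cite[Lemma 2]{TimarB}. So $O$ is connected in this sense. It has at most $n$ sites and surrounds the origin, so $\diam U\le n$ and $O\subset B_n$. It also determines $U$. The usual count of connected sets gives at most $C^n$ choices of $U$, with an absolute constant $C$.

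Given $U$, there are at most $2^n$ choices for the labels of level $0$. Labels of level $j\ge1$ occur only if $\ell_j\le n$. Their anchors are more than $2\ell_j$ apart and lie within distance $\ell_{j+1}$ of $O$. By walking around a spanning tree, we can cover $O$ with at most $3n/\ell_j$ balls of radius $\ell_j$. The anchors therefore lie in a fixed family of at most $c_Ln/\ell_j$ cubes of side $\ell_j$, with at most one in each cube. This leaves at most $(1+\ell_j^3)^{c_Ln/\ell_j}$ choices. The product over $j$ is at most $e^{c'_Ln}$.

\emph{The size of $U$.} It remains to check that $n\ge\ell_{k-1}$, which is trivial for $k=1$. Suppose that $k\ge2$ and $\diam U<\ell_{k-1}$. Then $U$ contains no cell of level $k-1$, so the defect was already a defect of $\cP_{k-2}$. Hence $U\subset T_{k-1}$, and (P) gives $U\subset E_{k-1}$. This contradicts freshness. Summing \eqref{eq:one} over $U$, $\sigma$ and $\cB$ completes the proof.
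\end{IEEEproof}

\subsection{Convergence of the partitions}

Let $p_k=\Pr(0\in T_k)$. Every hull counted in $\Delta_k$ contains a hull that is minimal under inclusion. This minimal hull either meets $E_{k-1}\cup\cH_k$ or is fresh. Therefore
\begin{align}\label{eq:rec1}
p_k\le(3\ell_k)^3\big[\Pr(0\in E_{k-1})+\Pr(0\in\cH_k)+f_k\big].
\end{align}

Put $\kappa=\lfloor L/(20M)\rfloor$. If $0\in E_k$, the component of $0$ in $\Gamma_k$ contains a site of norm $10i\ell_k$ for each $0\le i<\kappa$. Every site of $\Gamma_k$ is within distance $2\ell_k$ of $T_k$. So $B_{\ell_{k+1}}$ contains $\kappa$ sites of $T_k$ at mutual distances at least $6\ell_k$. By (L), such sites belong to $T_k$ independently. Hence
\begin{align}\label{eq:rec2}
\Pr(0\in E_k)\le\big((3\ell_{k+1})^3p_k\big)^\kappa.
\end{align}

We now choose the parameters. Since $a<1$, we can take $L$ with $\kappa\ge4L^a$. Next, take $\lambda\ge2L^a$ such that $2(5\ell_{k+1})^3\le e^{\lambda\ell_k^a/2}$ for all $k\ge1$. By \eqref{eq:heavy} and Lemma \ref{lem:key}, we can then take $A$, and after it $m$, so large that Lemma \ref{lem:disc} applies and
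\[
\Pr(0\in\cH_k)+f_k\le e^{-2\lambda\ell_k^a}\quad\text{for all }k\ge1.
\]
Suppose that $\Pr(0\in E_{k-1})\le e^{-2\lambda\ell_k^a}$, as is true for $k=1$. Then \eqref{eq:rec1} and \eqref{eq:rec2} give
\[
p_k\le e^{-\lambda\ell_k^a},\qquad\Pr(0\in E_k)\le e^{-\kappa\lambda\ell_k^a/2}\le e^{-2\lambda\ell_{k+1}^a}.
\]
By induction, these bounds hold for every $k$. The cell of $0$ changes at stage $k$ only if $T_k$ meets $B_{2\ell_k}$, so
\begin{align}\label{eq:change}
\Pr(\text{the cell of $0$ changes at stage }k)\le(5\ell_k)^3p_k\le e^{-\lambda\ell_k^a/2}.
\end{align}

By the Borel--Cantelli lemma, almost surely every site changes its cell finitely often and lies in only finitely many $T_k$. Let $\cP$ be the limiting partition. It has no defect, since the hull of a defect would lie in $T_k$ for all large $k$. By (P), the rims of its cells avoid every $T_j$, and hence every $\cH_j$. By Lemma \ref{lem:disc}, all its cells satisfy \eqref{eq:dim}.

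\subsection{The homomorphism}

For each cell $C$ of $\cP$, list the following bits:
\begin{itemize}
\item the bits of $G_v$ for $v\in C$;
\item the bits of $Z_e$ for the edges with both ends in $C$;
\item the inner products of $(Z_e)_{e\in\partial C}$ with the reduced echelon basis of $\cV_C^+$.
\end{itemize}
Their number is
\[
\big(|C|+\xi(C)\big)+m\Big(3|C|-\frac{|\partial C|}2\Big)+\Big(\frac{m|\partial C|}2-\xi(C)\Big)=(3m+1)|C|.
\]
Distribute them in lexicographic order to form $(Y'_v)_{v\in C}$. All orderings in the construction can be taken lexicographic, so the resulting map $\phi$ commutes with the shifts.

Given the environment, the listed bits are linear functionals of the independent fair bits $(G,Z)$. Each functional of the first two kinds is a coordinate that occurs in no other functional. A linear relation among those of the third kind would yield a defect of $\cP$ by \eqref{eq:relation}. So all the functionals are linearly independent, and their values are independent fair bits given the environment. Hence $\bY$ is i.i.d.\ and uniform.

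Finally, let $\ell_{k+1}\le\ell<\ell_{k+2}$. By (L), we can compute $Y_0$ from $X_{B_\ell}$ correctly whenever the cell of $0$ does not change after stage $k$. By \eqref{eq:change} and $\lambda\ge2L^a$,
\[
\varepsilon_\phi(\ell)\le\sum_{j>k}e^{-\lambda\ell_j^a/2}\le\sum_{j>k}e^{-\ell_{j+1}^a}=O(e^{-\ell^a}).
\]
This completes the proof. \qed

\section{Discussion}\label{sec:disc}

On $\Z$, Theorems \ref{thm:mono} and \ref{thm:sharp} give the exact approximation rate under which the monotonicity theorem of \cite{WH} extends to the scale $n^\beta$. For i.i.d.\ fields of equal entropy on $\Z^3$, Theorems \ref{thm:rigid} and \ref{thm:fail} show that an error $O(e^{-\ell^a})$ guarantees invariance of the second-order spectrum when $a>1$, and does not when $a<1$.

Several questions remain. We have not decided the case $a=1$ on $\Z^3$. For $d\ge4$, our results only place the critical exponent between $1$ and $d-2$. We do not claim that the summability condition for $d=2$ is optimal. Finally, both constructions use particular sources whose marginal or conditional bit counts are integers. It would be interesting to know whether the same rates can be attained for every pair of i.i.d.\ sources of equal entropy.

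\end{document}
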